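# Optimal Answers: From Partitions to Thin Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partition semantics of questions, a finite theory may have no most informative answer to a question. We determine the questions for which this never happens, in first order languages whose rigid symbols are infinitely many constants. Two conditions are jointly necessary and sufficient: every structure the question defines is finite or $\omega$-categorical once indiscernibles are identified, and the common theory of these structures is thin in the sense of Martin and Pour-El. Such a question can still have infinitely many inequivalent answers that name nobody. Without equality, context, or function symbols of positive arity in the question, recognizing these questions is coNEXPTIME-complete for boolean combinations of existential formulas, and $\Pi^0_4$-complete for $\forall^*\exists^*$ formulas.

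## 1 Optimal Answers in the Partition Theory

Groenendijk and Stokhof [10] identify the meaning of a question with the way it divides possible worlds into cells. We begin by recalling the first order version of their theory studied by ten Cate and Shan [5].

Our language has a countably infinite supply of predicate symbols and non-rigid function symbols of each arity. It also has countably infinitely many rigid constants, which we call *names*. There are no other rigid symbols (Sect. 2.2 explains why). Equality may be present or absent. If it is absent, it is absent from questions, contexts, theories and answers alike. Results that do not mention equality hold in both cases.

A question $?\phi$ is given by a formula $\phi(x_1,\dots,x_n)$. For example, $?Gx$ is "Who is going to the party?", and $?Rxy$ is "Who is going with whom?" A *context* is a sentence $\chi$ that expresses the common ground. The context $\top$ is called *empty*.

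Two models of $\chi$ lie in the same *cell* of $?\phi$ if they have the same domain, interpret the names alike, and give $\phi$ the same extension. We write $?\phi\models_\chi{?\psi}$ if such models always give $\psi$ the same extension. If $\psi$ is a sentence, it is then an *answer* to $?\phi$ given $\chi$.

**Definition 1 (Answerability).** An answer $\psi$ is *optimal* for a theory $\Sigma$ if $\Sigma,\chi\models\psi$, and $\chi,\psi\models\psi'$ for every answer $\psi'$ such that $\Sigma,\chi\models\psi'$. The question is *answerable* given $\chi$ if every finite theory has an optimal answer to it.

Ten Cate and Shan [5, Theorem 4] show that optimal answers need not exist. Their algorithms therefore produce an infinite sequence of answers. Which questions make this precaution unnecessary? The answerable questions are exactly those on which a sound and complete algorithm, in their sense, always reaches an optimal answer.

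An optimal answer is a uniform interpolant [2]. Uniform interpolation fails for first order logic [4], and it is undecidable whether a given formula has a uniform interpolant [13]. There are positive results for monadic formulas [19], and for quantifier-free interpolants over theories with a model completion [18]. Those results restrict the form of what the answerer knows. Here we fix the question and let the answerer hold any finite theory, in any vocabulary.

One might guess that a question is answerable just in case each finite stock of names allows only finitely many inequivalent answers. This condition is sufficient, but it turns out not to be necessary.

### 1.1 Translation to Types

Fix $?\phi$ and $\chi$. Let $L$ consist of a fresh $n$-ary predicate $P$ and the names occurring in $\phi$ or $\chi$. For a formula $\alpha$, let $\alpha[\phi]$ result from replacing each atom $P\vec t$ by $\phi(\vec t)$, renaming bound variables as needed.

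We rely on the syntactic characterization in [5, Theorems 2 and 3, Sect. 2.1]. It says that $?\phi\models_\chi{?\psi}$ iff $\psi$ is equivalent, given $\chi$, to some $\alpha[\phi]$, where $\alpha$ has no non-logical symbols except $P$ and names, and no free variables except those of $\psi$. Up to equivalence, then, the answers are the sentences $\alpha[\phi](\vec c)$, where $\alpha(\vec y)$ is an $L$-formula and $\vec c$ are distinct names outside $L$.

**Definition 2 (View).** The *view* of a model $N$ of $\chi$ is the $L$-structure with the same domain and names in which $P$ denotes the extension of $\phi$. The *answer theory* $T$ is the set of $L$-sentences true in all views.

Thus $T=\{\alpha\mid\chi\models\alpha[\phi]\}$ is recursively enumerable (r.e.). By compactness, for any set $p$ of $L$-formulas and any $L$-formula $\alpha$,
$$T,p\models\alpha\quad\text{iff}\quad\chi,p[\phi]\models\alpha[\phi]. \tag{1}$$
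In particular, every completion of $T$ is the theory of a view.

Call a set $p(\vec y)$ of $L$-formulas *principal* if it is equivalent over $T$ to one formula in the variables $\vec y$. By compactness, this holds iff $p$ is equivalent over $T$ to a finite subset of itself.

To turn sets of formulas into finite theories, we use a theorem of Kleene [14] and Craig and Vaught [9]: *if an r.e. theory $U$ with equality, in a finite vocabulary, has no finite models, then its models are exactly the reducts of the models of one sentence with additional predicates.* We need the following variant.

**Lemma 1.** Fix a finite vocabulary of predicates and constants. From an index for such a theory $U$, one can compute $\forall^*\exists^*$ sentences $\theta$ and $\theta^\circ$, whose additional symbols are predicates, with these properties.

1. The reducts of the models of $\theta$ are exactly the models of $U$.
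2. The sentence $\theta^\circ$ does not contain equality. Every model of $U$ expands to a model of $\theta^\circ$. The reduct of any model of $\theta^\circ$ satisfies the same equality-free sentences as some model of $U$.

*Proof.* Let $U_0,U_1,\dots$ enumerate the r.e. theories in the vocabulary, and let $S$ be a new unary predicate. Apply the cited theorem once, to the theory saying that the domain is infinite and, for every $e$, that $U_e$ holds if $S$ has exactly $e$ elements. For $U=U_e$, conjoin "$S$ has exactly $e$ elements." Introducing a predicate and a defining axiom for each subformula gives a $\forall^*\exists^*$ sentence $\theta$.

To obtain $\theta^\circ$, replace equality by a new predicate $I$, and add the universal axioms making $I$ a congruence. A model of $\theta$ satisfies $\theta^\circ$ when $I$ is identity. The quotient by $I$ of a model of $\theta^\circ$ satisfies $\theta$, and the quotient map preserves the truth values of equality-free formulas. ∎

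We will also use *duplication*. Any structure with domain $D$ lifts to one with domain $D\times\mathbb N$, in which predicates ignore second coordinates and function values have second coordinate $0$. The projection preserves the truth values of equality-free formulas.

**Theorem 1.** The following are equivalent.

1. The question $?\phi$ is answerable given $\chi$.
2. Every r.e. set of $L$-formulas in finitely many free variables is principal.

*Proof.* [⇐] Let $\Sigma$ be finite, and let $\vec c$ list its names outside $L$. The set
$$p=\{\alpha(\vec y)\mid\Sigma,\chi\models\alpha[\phi](\vec c)\}$$
is r.e. and closed under conjunction, so it is equivalent over $T$ to some $\alpha\in p$. Suppose $\Sigma,\chi\models\beta[\phi](\vec c,\vec d)$, where $\vec d$ are further distinct names. These do not occur in $\Sigma$, $\chi$ or $\phi$, so $\forall\vec z\,\beta(\vec y,\vec z)\in p$. Hence $\alpha[\phi](\vec c)$ is optimal.

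[⇒] Let $p(\vec y)$ be r.e., and let $\mathrm{Inf}$ be the set of sentences "there are at least $m$ entities." Suppose first that equality is absent or that $\mathrm{Inf}\subseteq p$.

Choose new names $\vec c$ and apply Lemma 1 to $p(\vec c)\cup\mathrm{Inf}$, using predicates that do not occur in $\phi$ or $\chi$. Let $\Sigma=\{\theta[\phi]\}$ if equality is present, and $\Sigma=\{\theta^\circ[\phi]\}$ otherwise. In either case $\Sigma$ entails $p[\phi](\vec c)$.

Let $\alpha[\phi](\vec c,\vec d)$ be optimal for $\Sigma$. Given $\chi$, it entails $p[\phi](\vec c)$. So $\forall\vec z\,\alpha(\vec y,\vec z)$ entails $p$ over $T$.

Suppose the converse entailment failed. By (1), some model $N$ would satisfy $\chi$, $p[\phi](\vec c)$ and $\neg\alpha[\phi](\vec c,\vec d)$. We can take $N$ infinite, by duplication or because $\mathrm{Inf}\subseteq p$. By Lemma 1, the additional predicates can then be interpreted so that $N\models\Sigma$. This contradicts $\Sigma,\chi\models\alpha[\phi](\vec c,\vec d)$. Thus $p$ is principal.

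It remains to treat an arbitrary $p$ when equality is present. We have just shown that $\mathrm{Inf}$ and $p\cup\mathrm{Inf}$ are principal. The first fact bounds the sizes of the finite models of $T$. The second gives a finite $p_0\subseteq p$ that entails $p$ in the infinite models of $T$. Up to isomorphism, there are only finitely many pairs $(M,\vec a)$ with $M$ a finite model of $T$. For each pair that fails $p$, add to $p_0$ a member of $p$ that it fails. The resulting finite set is equivalent to $p$ over $T$. ∎

**Corollary 1.** If $?\phi$ is answerable given $\chi$ and $?\phi\models_\chi{?\psi}$, then $?\psi$ is answerable given $\chi$.

*Proof.* By Theorem 1 and (1), answerability of $?\phi$ says that every r.e. set of formulas $\alpha[\phi]$, involving finitely many free variables and names, is equivalent given $\chi$ to a finite subset. (Names outside $L$ can be treated as variables.) Substituting a definition of $\psi$ in terms of $\phi$ turns any such set for $\psi$ into one for $\phi$. ∎

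## 2 A Model-Theoretic Characterization of Answerability

Theorem 1 mixes model theory with computability. We now separate the two.

**Definition 3 (Reduced view).** Without equality, let $x\sim y$ be the $L$-formula saying that replacing $x$ by $y$ in any one argument place of $P$ never changes the truth value, whatever the other arguments are. With equality, let $\sim$ be equality. The quotient of a view by $\sim$ is a *reduced view*, and its size is the *index* of the view.

The quotient map preserves the truth values of the formulas of our language, and $\sim$ defines identity in the quotient. So the types realized in a view correspond to the ordinary types realized in its quotient. By the Ryll-Nardzewski theorem [12], a view realizes finitely many $k$-types for every $k$ iff its quotient is finite or has an $\omega$-categorical theory.

**Definition 4 (Thinness).** An r.e. theory is *thin* if every r.e. set of sentences in its language is equivalent over the theory to one sentence.

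Every r.e. theory with finitely many completions is thin. Martin and Pour-El [16] discovered that there are others.

**Theorem 2.** The question $?\phi$ is answerable given $\chi$ iff both of the following hold:

- (a) every reduced view is finite or $\omega$-categorical;
- (b) the answer theory $T$ is thin.

*Proof.* [⇒] Condition (b) is the case of Theorem 1 with no free variables. For (a), we use a set familiar from the theory of recursively saturated models [1]. For $k$-tuples $\vec y$ and $\vec z$, let
$$p=\{\alpha(\vec y)\leftrightarrow\alpha(\vec z)\mid\alpha\text{ an $L$-formula in $k$ variables}\}.$$
By Theorem 1, $p$ is equivalent over $T$ to a finite subset, given by $\alpha_1,\dots,\alpha_r$, say. Two tuples of a view that agree on these formulas have the same type. So the view realizes at most $2^r$ types of $k$-tuples.

[⇐] Fix $k\ge1$. We first find finitely many formulas $\varepsilon_1(\vec y),\dots,\varepsilon_r(\vec y)$ in $k$ variables such that, in every model of $T$:

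- every $k$-tuple satisfies some $\varepsilon_j$;
- any two tuples satisfying the same $\varepsilon_j$ have the same type.

A structure realizes at most $m$ types of $k$-tuples iff it satisfies all sentences
$$\neg\bigwedge_{i=0}^{m}\exists\vec y\,\Bigl(\alpha_i\wedge\bigwedge_{j\ne i}\neg\alpha_j\Bigr),$$
where $\alpha_0,\dots,\alpha_m$ range over $L$-formulas in $\vec y$. By (b), this condition is expressed over $T$ by a single sentence $\gamma_m$.

Let $M$ be a model of $T$. It satisfies the same sentences as some view, so by (a) it realizes a finite number $m$ of $k$-types. Choose formulas $\alpha^M_1,\dots,\alpha^M_m$ defining these types in $M$. Let $\delta_M$ be the conjunction of $\gamma_m$ with the statement that these formulas partition the $k$-tuples into nonempty sets.

A model of $T\cup\{\delta_M\}$ has $m$ such sets and at most $m$ types. So the tuples in each set all have the same type. Every model $M$ of $T$ satisfies its own $\delta_M$, so by compactness $T$ entails a finite disjunction of these sentences. The corresponding formulas $\delta_M\wedge\alpha_i^M$ are the required $\varepsilon_j$.

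Now let $p(\vec y)$ be r.e. For each $j$, condition (b) gives a sentence $\pi_j$ equivalent over $T$ to
$$\{\forall\vec y\,(\varepsilon_j\to\beta)\mid\beta\in p\}.$$
In a model of $T$, a tuple satisfying $\varepsilon_j$ satisfies $p$ iff every tuple satisfying $\varepsilon_j$ does, that is, iff $\pi_j$ holds. Hence $p$ is equivalent over $T$ to $\bigvee_j(\varepsilon_j\wedge\pi_j)$, and Theorem 1 applies. ∎

For example, consider "Which moment precedes which?" ($?x<y$). If the context says that time is a dense linear order without endpoints, the question is answerable. If it says that time is a discrete linear order without endpoints, the answer theory is still complete, so (b) holds. But (a) fails, and the question is not answerable.

**Corollary 2.** If the indices of the views have a finite bound, the question is answerable. If they take arbitrarily large finite values, it is not. In particular, with equality and in the empty context, no question is answerable.

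*Proof.* In the first case there are finitely many reduced views up to isomorphism, all finite, so (a) and (b) hold. In the second, the set of sentences "the index is at least $m$" is not equivalent over $T$ to a finite subset, so (b) fails. ∎

Thus $?\top$ with equality satisfies (a) but not (b). Without equality, a question with one free variable has index at most two, and is answerable.

Theorem 2 also has a consequence for the partition itself. Semantically, the best that an answerer can convey is the union of the cells compatible with her knowledge.

**Corollary 3.** With equality, $?\phi$ is answerable given $\chi$ iff, for every finite $\Sigma$, some answer is true in exactly those countable models of $\chi$ whose cell contains a model of $\Sigma$.

*Proof.* [⇐] Such an answer is optimal, by the Löwenheim–Skolem theorem.

[⇒] Let $\psi$ be optimal, and let $\vec c$ list the names of $\Sigma$ outside $L$. The answer $\psi$ holds throughout every cell containing a model of $\Sigma$.

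Conversely, let $N$ be a countable model of $\chi\wedge\psi$, and let $q$ be the type of $\vec c$ in its view. Then $\Sigma\cup\{\chi\}\cup q[\phi](\vec c)$ is consistent, since otherwise $\Sigma$ and $\chi$ would entail an answer false in $N$. Take a countable model $N'$ of it. The views of $N$ and $N'$, expanded by $\vec c$, are elementarily equivalent, hence isomorphic by (a). Transport $N'$ along the isomorphism, and interpret the remaining names as in $N$. This gives a model of $\Sigma$ in the cell of $N$. ∎

### 2.1 Questions with Infinitely Many Answers

Do (a) and (b) together force $T$ to have finitely many completions? They do not, because every thin class can be built into a question satisfying (a).

Identify subsets of $\mathbb N$ with infinite binary sequences, and let $[\sigma]$ be the set of sequences extending the string $\sigma$. A *$\Pi^0_1$ class* is the complement of an r.e. union of sets $[\sigma]$. It is *thin* if each of its $\Pi^0_1$ subclasses is relatively clopen. We count finite classes as thin.

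**Theorem 3.** From an index for a nonempty $\Pi^0_1$ class $X$, one can compute each of the following.

1. With equality: a context in which the answer theory of $?Rxy$ has one completion for each member of $X$.
2. Without equality: a $\forall^*\exists^*$ formula $\phi_X(x,y)$, with no function symbols or constants, whose answer theory in the empty context has one completion for each member of $X$, and one more.

In both cases, the question is answerable iff $X$ is thin.

*Proof.* We use Henson's method of forbidding an antichain of finite structures [11]. A *digraph* is a structure with one irreflexive binary relation $R$, which we identify with the predicate $P$ of $L$.

For each $i\in\mathbb N$, effectively choose a digraph $C_i$ on $i+3$ vertices with two properties. Any two distinct vertices are joined in at least one direction, and the pairs joined in both directions form a single cycle through all the vertices. An embedding preserves this cycle, so $C_i$ embeds in $C_j$ only if $i=j$.

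For $A\subseteq\mathbb N$, let $K_A$ be the class of finite digraphs embedding no $C_i$ with $i\notin A$. This class is closed under substructures. It is also closed under amalgamation without new edges, because a copy of $C_i$ in such an amalgam lies within one factor. By Fraïssé's theorem [12], $K_A$ has a countably infinite, $\omega$-categorical limit $H_A$. Let $\kappa_i$ say that $C_i$ embeds. Then $H_A\models\kappa_i$ iff $i\in A$.

Let $U$ be the theory with equality consisting of irreflexivity and the following axiom, for each finite digraph $B$ and each vertex $v$ of $B$:

> If $\kappa_i$ holds for all the finitely many $i$ such that $C_i$ embeds in $B$, then every embedding of $B-v$ extends to an embedding of $B$.

Every $H_A$ satisfies $U$. Conversely, let $M$ be a countable model of $U$, and put $A=\{i\mid M\models\kappa_i\}$. The finite substructures of $M$ belong to $K_A$, and $M$ has the extension property for $K_A$. So $M\cong H_A$.

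The completions of $U$ are therefore the theories of the $H_A$. By compactness, every sentence is equivalent over $U$ to a boolean combination of the $\kappa_i$, which can be found by searching for proofs.

Obtain $U_X$ from $U$ by adding, for each $[\sigma]$ enumerated into the complement of $X$, the boolean combination of the $\kappa_i$ that excludes $[\sigma]$. The completions of $U_X$ correspond to the members of $X$. Under this correspondence, r.e. sets of sentences define exactly the $\Pi^0_1$ subclasses, and single sentences define exactly the relatively clopen subsets. Hence $U_X$ is thin iff $X$ is.

Apply Lemma 1 to $U_X$, obtaining $\theta$ and $\theta^\circ$. For part 1, use the context $\theta$. The views are exactly the models of $U_X$, so Theorem 2 gives the claim.

For part 2, let $\phi_X$ be a $\forall^*\exists^*$ prenex form of $\theta^\circ\wedge Rxy$. In each view, either the relation is empty, or the view satisfies the same equality-free sentences as some $H_A$ with $A\in X$. All these possibilities occur.

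In $H_A$, the formula $\sim$ defines identity. Indeed, for distinct $a$ and $b$, the extension property gives a third vertex with an edge to $a$ that is not joined to $b$. So each reduced view is either a singleton or elementarily equivalent to some $H_A$, and (a) holds.

Translating equality as $\sim$, the completions of the answer theory are those of $U_X$, together with one isolated by $\neg\exists xy\,Rxy$. Adding this isolated completion does not affect thinness, and Theorem 2 again gives the claim. ∎

Martin and Pour-El's theorem [16], in the language of classes, says that there is a nonempty thin $\Pi^0_1$ class without isolated points. Such a class has continuum many members. This refutes the guess of Sect. 1.

**Corollary 4.** Without equality and in the empty context, there is an answerable question whose answer theory has continuum many completions. It has infinitely many inequivalent answers that contain no names.

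### 2.2 Rigid Function Symbols

We excluded rigid function symbols of positive arity because one unused such symbol leaves little to classify. Suppose equality is absent, and add a rigid unary symbol $s$ that does not occur in $\phi$ or $\chi$. Then $?\phi$ can be answerable only if its extension is empty or full in every model of $\chi$.

Otherwise, after reordering variables, some model of $\chi$ satisfies $\phi(a,\vec e)\wedge\neg\phi(b,\vec e)$. Using a new predicate $Q$ and new names, let
$$\Sigma=\{Qd,\ \forall x\,(Qx\to Qs(x)),\ \forall x\,(Qx\to\phi(x,\vec c))\}.$$
This theory entails the answers $\psi_i=\phi(s^i(d),\vec c)$. Every model of all the $\psi_i$ satisfies $\Sigma$ for a suitable $Q$. By compactness, an optimal answer would follow, given $\chi$, from some $\psi_0,\dots,\psi_m$. These would then entail $\psi_{m+1}$. But after duplication, we can let $s$ run through $m+1$ copies of $a$ and then reach $b$.

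## 3 Recognizing an Answerable Question

Before consulting its theory, a question answering system might try to check whether the question is answerable. In general, this is much harder than theorem proving.

**Theorem 4.** Answerability is $\Pi^0_4$-complete. Without equality, it is already $\Pi^0_4$-hard in the empty context, for $\forall^*\exists^*$ questions with two free variables and no function symbols. With equality, it is $\Pi^0_4$-hard for the question $?Rxy$, with the context as input.

*Proof.* Let $\psi$ and $\psi'$ range over the sentences $\alpha[\phi](\vec c)$. Optimality of $\psi$ for $\Sigma$ is a $\Pi^0_2$ condition, so answerability is $\Pi^0_4$.

By Theorem 3, it remains to show that thinness of nonempty $\Pi^0_1$ classes is $\Pi^0_4$-hard. This belongs to the known theory of thin classes and their index sets [6, 7]. We include a proof for convenience.

Given a computable sequence of nonempty $\Pi^0_1$ classes $Q_n$, we construct a class $X$ that is thin iff every $Q_n$ is. Let $O_e$ enumerate the r.e. open sets. Take computable clopen approximations $O_{e,s}$ increasing to $O_e$, and $Q_{n,s}$ decreasing to $Q_n$.

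At stage $s$ we have strings $\sigma_0,\dots,\sigma_\ell$, where $\sigma_{n+1}$ extends $\sigma_n1$, and the clopen set
$$X_s=[\sigma_\ell]\cup\bigcup_{n<\ell}\sigma_n0\,Q_{n,s}.$$
Initially $\ell=0$ and $\sigma_0$ is empty. To pass to the next stage, look for the least $e<\ell$ such that $O_{e,s}$ meets $X_s\cap[\sigma_{e+1}]$ but does not contain $[\sigma_{e+1}]$.

- If there is one, replace $\sigma_{e+1}$ by an extension $\tau$ with $[\tau]\subseteq X_s\cap O_{e,s}$, and discard the later strings.
- Otherwise, append $\sigma_{\ell+1}=\sigma_\ell1$.

In both cases $X_{s+1}\subseteq X_s$, so $X=\bigcap_sX_s$ is a $\Pi^0_1$ class.

Once $\sigma_0,\dots,\sigma_e$ have settled, $\sigma_{e+1}$ becomes defined, is never discarded, and changes at most once. So every string settles. For their final values, $X$ consists of their limit and the relatively clopen pieces $\sigma_n0\,Q_n$.

Each $O_e$ either contains $X\cap[\sigma_{e+1}]$ or misses it, since otherwise $e$ would qualify at all late stages. The rest of $X$ consists of the pieces with $n\le e$. So if all the $Q_n$ are thin, then $X\setminus O_e$ is relatively clopen for every $e$, and $X$ is thin. The converse holds because $\Pi^0_1$ subclasses of thin classes are thin.

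Finally, cofiniteness of r.e. sets is $\Sigma^0_3$-complete. So a $\Pi^0_4$ statement can be put effectively in the form "every $V_n$ is cofinite," with the $V_n$ uniformly r.e. Let $Q_n$ consist of the subsets of $\mathbb N\setminus V_n$ with at most one element. If $V_n$ is cofinite, then $Q_n$ is finite, hence thin. Otherwise $\{\emptyset\}$ is a $\Pi^0_1$ subclass of $Q_n$ that is not relatively open. ∎

### 3.1 Questions without Quantifier Alternation

Removing the alternation makes the problem decidable. For the rest of Sect. 3, equality is absent and the context is empty.

Call $?\phi$ *alternation-free* if $\phi$ is built from prenex existential formulas using $\wedge$, $\vee$ and $\neg$, and has no function symbols of positive arity. The answerer's theory remains unrestricted.

For such a question, both $\phi$ and $\neg\phi$ can be put in $\exists^*\forall^*$ form in polynomial time. We can therefore write $(x\not\sim y)[\phi]$, also in polynomial time, as
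$$\exists z_1\dots z_h\,\forall u_1\dots u_q\ \eta(x,y,\vec z,\vec u), \tag{2}$$
with $\eta$ quantifier-free.

We will test whether (2) has an infinite clique in some model. Such cliques have been used to test monadic decomposability over a fixed structure [3]. Here the structure varies, and we adapt Ramsey's treatment of universal sentences [17].

**Definition 5 (Witness).** For $J\subseteq\mathbb N$, let $D_J$ consist of the constants of $\phi$, symbols $a_i$ for $i\in J$, and symbols $b_{ij}^1,\dots,b_{ij}^h$ for $i<j$ in $J$. A *witness* on $J$ is a structure for the vocabulary of $\phi$, with domain $D_J$ and with constants denoting themselves, that satisfies
$$\forall\vec u\ \eta(a_i,a_j,\vec b_{ij},\vec u)\qquad\text{for all $i<j$ in $J$}.$$
It is *uniform* if the truth value of an atom is unchanged whenever the subscripts occurring in it are moved into $J$ by a strictly increasing map.

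**Algorithm 1.** To test an alternation-free question:

1. Compute (2).
2. Let $\ell=\max(2r,2q+2)$, where $r$ is the greatest arity of a predicate in $\phi$.
3. Search for a uniform witness on $\{1,\dots,\ell\}$. Report "answerable" iff there is none.

**Theorem 5.** Without equality and in the empty context, an alternation-free question is answerable iff the indices of its views have a finite bound. Algorithm 1 decides this, and the problem is coNEXPTIME-complete.

*Proof.* By (2), "the index is at least $m$" is an $\exists^*\forall^*$ sentence with no function symbols of positive arity. If it has a model, it has a finite one: restrict to the constants and the values of the existential variables. So if the indices have no finite bound, they take arbitrarily large finite values. Corollary 2 gives the first claim.

Suppose the algorithm finds a witness. Define a structure on $D_{\mathbb N}$ by moving the subscripts of each atom increasingly into $\{1,\dots,\ell\}$ and reading off its truth value. This is possible because an atom has at most $2r$ subscripts, and it is well defined by uniformity.

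An instance $\eta(a_i,a_j,\vec b_{ij},\vec e)$ has at most $2q+2$ subscripts. Moving them all at once shows that it has the truth value of an instance in the finite witness, so it is true. The $a_i$ are thus pairwise inequivalent, and the index is infinite.

Conversely, suppose the indices have no finite bound. By compactness, some model $N$ has pairwise inequivalent elements $a_0,a_1,\dots$. For $i<j$, choose values $\vec b_{ij}$ for the existential variables in (2). These choices, with the values of the constants, define a map $D_{\mathbb N}\to N$. Pull the predicates back along it. Since $\eta$ has neither quantifiers nor equality, the result is a witness on $\mathbb N$.

Color each $\ell$-element set $J$ by the induced structure on $D_J$, with its subscripts renumbered $1,\dots,\ell$ in order. There are finitely many colors, so Ramsey's theorem gives an infinite monochromatic set $J^*$. Every subset of $J^*$ of size at most $\ell$ is an initial segment of an $\ell$-element subset of $J^*$. It follows that the witness on $J^*$ is uniform. Restricting it to $\ell$ subscripts and renumbering gives a witness that the algorithm finds.

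The domain in step 3 has polynomial size, so a witness can be guessed and checked in exponential time. This gives the upper bound.

For the lower bound, satisfiability of $\exists^*\forall^*$ sentences without equality or function symbols is NEXPTIME-complete [15]. Given such a sentence, replace its existential variables by new constants to obtain a universal sentence $\theta$. Consider $?(\theta\wedge Rxy)$, with $R$ new. If $\theta$ is unsatisfiable, every view has index one. Otherwise $\theta$ has an infinite model by duplication, and interpreting $R$ as identity gives a view of infinite index. ∎

### 3.2 Prolog Goals as a Special Case

For conjunctive questions, answerability can be read off the syntax. A *goal* is an existentially quantified conjunction of atoms, with no function symbols of positive arity. It is *minimal* if no atom can be dropped without changing its meaning. Every goal is equivalent to a minimal one. Two variables are *connected* if they are joined by a chain of variables in which consecutive members occur in a common atom.

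**Theorem 6.** Without equality and in the empty context, a minimal goal is answerable iff no two distinct free variables are connected.

*Proof.* [⇐] The goal is equivalent to the conjunction of a sentence and formulas $\phi_1(x_1),\dots,\phi_n(x_n)$. Elements that agree on all the $\phi_i$ are $\sim$-equivalent, so the index is at most $2^n$.

[⇒] Regard the goal as a structure $B$, whose elements are its variables and constants and whose facts are its atoms. By minimality, every endomorphism of $B$ that fixes the free variables and constants is a bijection [8].

Suppose $x_1$ and $x_2$ are connected. Let $N$ be the union of infinitely many copies of $B$, disjoint except for the constants. Write $x^j$ for the $j$th copy of a variable $x$. Then $\phi(x_1^j,\dots,x_n^j)$ holds in $N$ for every $j$.

If $x_1^i\sim x_1^j$ for some $i\ne j$, then $\phi(x_1^i,x_2^j,\dots,x_n^j)$ holds too. Let $g\colon B\to N$ be a homomorphism showing this. Erasing superscripts turns $g$ into an endomorphism of $B$ that fixes the free variables and constants, and so is a bijection. Hence $g$ sends no variable to a constant.

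Each fact of $N$ lies within one copy, so $g$ sends connected variables into the same copy. But it sends $x_1$ and $x_2$ into different copies, a contradiction. The $x_1^j$ are therefore pairwise inequivalent, and the goal is not answerable by Theorem 5. ∎

For example, "Who is going, and who is cooking?", rendered as $?(Gx\wedge Cy)$, is answerable. The question "Who shares a friend with whom?" ($?\exists z\,(Fxz\wedge Fyz)$) is not.

## 4 Conclusion

We have characterized the questions to which every finite theory has an optimal answer, when the rigid symbols are an infinite supply of names. Names let the answerer compare tuples within a view, and this forces $\omega$-categoricity. Across views, only thinness is required, which permits continuum many different theories.

We have also located a sharp boundary for recognizing these questions. For relational questions without equality or context, one quantifier alternation takes the problem from coNEXPTIME-complete to $\Pi^0_4$-complete.

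Three problems remain.

**Logical.** The sentences of Theorem 3 use auxiliary predicates that the views do not display. Is there a single sentence, in a finite relational vocabulary, whose own theory is thin and has infinitely many completions, all $\omega$-categorical?

**Linguistic.** With equality, Corollary 2 shows that an answerable question needs a context that excludes all large finite domains. It would be useful to know how the classification changes under a notion of answerhood that does not count statements about the size of the domain as answers to everything.

**Computational.** We restricted the question in Sect. 3, but never the theory. Which questions have an optimal answer for every finite Horn theory? The necessity half of Theorem 1 uses sentences that need not be Horn, so it does not settle this.
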